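# Cryptographic Hardness of Approaching the Bayesian Limit in Nonlinear Population Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study filtering for networks of rooms with Poisson arrivals, occupancy-dependent exit rates, and counting sensors in some of the rooms. We assume that there is a one-way function computable in logarithmic depth. For every nonlinear rate law satisfying mild growth and computability conditions, we construct networks of size polynomial in $n$, run on a fixed timetable, whose optimal filter has mean square error $O(n)$ at the final time, while every polynomial-time filter has error $\Omega(n^2)$. Both errors are averaged over data generated by the model. The result covers single-server queues and tau-leaping with small steps. With linear and quadratic congestion rates, we obtain the same gap for the occupancy of one room in acyclic, time-invariant networks in steady state whose sensors are read slowly.**

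## I. INTRODUCTION

The conditional mean minimizes mean square error (MSE) among all estimates of a hidden Markov process. Its error, the Bayesian limit, is the standard against which filters are judged. Particle filters [2] converge to this limit for a fixed model [3], and much work has gone into speeding up the underlying simulation [4], [5]. For large models the bootstrap filter can require exponentially many particles [7], although localization helps when interactions are weak [8]. A lower bound for one algorithm, however, leaves open whether a better one exists.

Maginnis, West and Dullerud [1] introduced antithetic, stratified and hybrid particle filters for tau-leaping systems [6]. They tested them on a six-room airport with Poisson arrivals, linear and congested transfers, and coarse, noisy counters. Modest numbers of particles appeared to come close to the Bayesian limit. We ask whether any filter, using variance reduction or anything else, can do the same for all large buildings at polynomial cost.

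We show that none can, provided that a one-way function computable in logarithmic depth exists. For each admissible nonlinear rate law we construct timetabled networks with a hidden room holding order $n$ people. The optimal filter estimates its final occupancy to within order $\sqrt n$. Every polynomial-time filter does asymptotically no better than ignoring the sensors (Theorem 6). With the two kinds of channel used in the airport model, this also happens with constant coefficients and in steady state, when readings are far apart relative to the relaxation time (Theorem 10).

Inference is known to be NP-hard in Bayesian networks [9] and in collective graphical models [10]. Those results allow an adversary to choose the observations, so they do not bound the expected MSE. Hardness on typical data is known for posterior sampling when the prior is a neural network that can evaluate a one-way function [11]; see also [12] for models given by circuits. General reaction networks can compute as well [13], using catalysts to copy information.

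A population network has no such mechanism. Each event moves one person, at a rate depending on one room. For nondecreasing rates, the usual coupling shows that one extra person changes every later state by at most one person. This is the lack of fan-out studied in [14]. Our main step shows that any nonlinearity nevertheless lets the network amplify its own Poisson noise into macroscopic random bits, which can then be copied. We adapt the amplification of Moore and Shannon [15], the signal restoration of von Neumann [16], and the masking used in randomized encodings [20]. The cryptographic input comes from [17], [18]. To our knowledge, no lower bound against all efficient filters on typical data was known for these networks.

Section II fixes the model and the assumption. Section III treats timetabled networks and their tau-leaping approximations. Section IV treats time-invariant buildings, and Section V concludes.

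## II. PRELIMINARIES

### A. Population Networks

A network has rooms $1,\dots,D$, and $0$ denotes the outside. Its state is a continuous-time Markov chain $X(t)\in\mathbb N^D$. Each channel $i$ moves one person from an origin $v$ to a destination $v'$, with propensity

$$\rho_i(t,X)=\gamma_i(t)\ \text{ if } v=0,\qquad \rho_i(t,X)=\gamma_i(t)\,r(X_v)\ \text{ if } v\ne0. \tag{1}$$

The rate law $r$ is *admissible* if $r(0)=0$, the value $r(x)$ is rational and computable in time polynomial in $x$, and $(x+1)^{-\kappa}\le r(x)\le(x+1)^\kappa$ for some $\kappa$ and all $x\ge1$. It is *nonlinear* if $r(x)\ne x\,r(1)$ for some $x$. Examples are the $s$-server queue $r(x)=\min(x,s)$ and, for fixed rational $\eta>0$, the congestion law of [1]:

$$r(x)=x+\frac{x^2}{2\eta}. \tag{2}$$

A network is *timetabled* if it starts empty and its coefficients $\gamma_i$ are rational and constant on each interval $[j,j+1)$, up to an integer horizon $T$. There is no feedback from the observations. A sequence of networks indexed by $n$ is *polynomial* if the $n$th description, including any timetable, can be written in time $\mathrm{poly}(n)$ and all coefficients are at most $\mathrm{poly}(n)$.

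In the tau-leaping chain with step $\tau$, the channels fire independent $\mathrm{Pois}(\tau\rho_i)$ numbers of times at each step. We discard a leap that would make an occupancy negative.

### B. Optimal and Efficient Filtering

Some rooms carry sensors. As in [1], these report

$$Y_{t,v}=\chi\big(\lceil X_v(t)/\chi\rceil+N_{t,v}\big),\qquad t=\tau,2\tau,\dots,T. \tag{3}$$

Here $\chi$ is a fixed positive integer and $1/\tau$ is an integer at most $\mathrm{poly}(n)$. The noises are i.i.d. They are either zero or have the quartic law $\mathbb P(N=z)\propto\max(1,|z|)^{-4}$ on $\mathbb Z$. In both cases a reading has bounded MSE, uniformly in the occupancy.

Write $Y$ for the whole record. The Bayesian limit is $\mathbb E\|X(T)-\mathbb E[X(T)\mid Y]\|^2$. An *efficient filter* is a randomized algorithm that maps $Y$ to an estimate in time polynomial in $n$ and the length of $Y$. It may use an advice string of length $\mathrm{poly}(n)$, so unlimited offline design is allowed.

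Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. A quantity is *negligible* if it decays faster than every inverse power of $n$, and an event is negligible if its probability is. The total population will always be dominated by a Poisson variable with polynomial mean. By Cauchy–Schwarz, negligible events therefore contribute $o(1)$ to second moments of the state.

### C. A Hidden Bit

*Assumption A:* There is a one-way function, secure against polynomial-size circuits, that is computable by uniform circuits of logarithmic depth and bounded fan-in.

This follows, for example, from the usual hardness assumption for factoring. By [17], [18], it implies that there is a polynomial-time constructible generator $G:\{0,1\}^\nu\to\{0,1\}^{\nu+1}$ with two properties. Each output bit depends on $O(1)$ input bits. Polynomial-size circuits distinguish $G$ of a uniform seed from a uniform string with only negligible advantage.

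Put $\nu=\lfloor n^{1/3}\rfloor$ and $d=\nu(\nu+1)\le n$. Given a bit $B$, let $y\in\{0,1\}^d$ consist of $\nu$ independent outputs of $G$ if $B=0$, and let $y$ be uniform if $B=1$. Then $y=f(B,S)$, where $S$ consists of at most $2n$ fair bits and each coordinate $f_i$ depends on $O(1)$ bits. Moreover:

- **(H1)** Testing whether every block of $y$ lies in the range of $G$ recovers $B$ with error probability at most $2^{-\nu}$.
- **(H2)** For every efficient $[0,1]$-valued statistic, the conditional means given $B=0$ and $B=1$ differ negligibly. This follows by replacing the blocks one at a time.

Assumption A is needed only to obtain such an $f$.

## III. FILTERING IN TIMETABLED NETWORKS

Fix an admissible nonlinear law $r$. Let $h$ be a positive integer power of $n$, to be chosen in Lemma 5.

### A. Programs and Cells

A *program* is a list of operations of three kinds, with rational parameters:

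- A *load* adds a Poisson number of people to a room.
- A *move* empties a room, routing its occupants independently with prescribed probabilities.
- A *gate* opens one channel with a fixed coefficient $\gamma_0$ for one unit of time.

Its size is the number of rooms and operations plus the total mean load.

A program of polynomial size is carried out, outside a negligible event, by a polynomial timetabled network that performs one operation per unit of time. Only moves need comment. Let $P\ge n$ be a polynomial that bounds the population outside a negligible event. Give the exits of the room coefficients equal to $2(P+1)^{\kappa+1}$ times the routing probabilities. All exits share the factor $r(X_v)$, so the destinations have the required law. Departures occur at rate at least $2P$ until the room is empty, so it empties except with probability $e^{-cP}$.

Let $\ell(x)$ be the mean number of people who pass a gate from a room holding $x$. For fixed $x$ we have $\ell(x)=\gamma_0r(x)+O(\gamma_0^2)$. Fix a small rational $\gamma_0$ for which $\ell$ is not linear, and set $\varphi(u)=\mathbb E\,\ell(\mathrm{Pois}(u))$. Then

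$$\varphi \text{ is analytic on } [0,\infty),\qquad 0\le\varphi(u)\le u,\qquad \varphi\text{ is not a polynomial}. \tag{4}$$

Indeed, a polynomial satisfying these bounds equals $au$, which would force $\ell(x)=ax$.

Let $\mathcal F$ be the smallest class of functions that contains $\varphi$ and the maps $u\mapsto pu$ for $0\le p\le1$, and is closed under the following operations:

- the complement $u-F(u)$;
- the dilations $F(su)/s$ for $s>0$;
- convex combination and composition.

Every member is smooth and satisfies $0\le F(u)\le u$. Call $F$ *rational* if it is built with rational parameters.

*Lemma 1:* Fix a rational $F\in\mathcal F$ and $U>0$. For each scale $m>0$ there is a program of size $O(m+1)$, called a cell, that divides the occupants of a room between two rooms. If the input count is $x\le Um$, the first output count $x'$ satisfies

$$\mathbb P\big(|x'-mF(x/m)|>z\sqrt m\big)\le Ce^{-cz^2},\qquad 0\le z\le\sqrt m. \tag{5}$$

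In particular, $\mathbb E|x'-mF(x/m)|^2\le Cm$.

*Proof:* We may assume $m\ge1$ and $x\ge1$. For $F(u)=pu$, use a move.

For $F=\varphi$, move the people uniformly into $m'=2\lceil m/2\rceil$ rooms. Gate each room into the first output and move the remainder to the second. The occupancies of either half of these rooms have a density, relative to independent $\mathrm{Pois}(x/m')$ variables, that is at most

$$\frac{\max_j\mathbb P(\mathrm{Pois}(x/2)=j)}{\mathbb P(\mathrm{Pois}(x)=x)}\le C.$$

Under the Poisson law the gate counts are independent, have mean $\varphi(x/m')$, and are dominated by $\mathrm{Pois}(U)$ variables. Apply Bernstein's inequality to each half. Since $m'\varphi(x/m')=m\varphi(x/m)+O(1)$, this gives (5).

For a complement, exchange the outputs. For a dilation, use scale $m/s$. For a convex combination, split the input with probabilities $p$ and $1-p$, run the two cells at scales $pm$ and $(1-p)m$, and merge corresponding outputs. For a composition, feed the first output of one cell to the next and merge the remainders. All the functions are Lipschitz on bounded intervals, so (5) is preserved with new constants.

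The moment bound follows because the error is at most $Um$. ■

A room holding $x$ people carries the *signal* $x/m$ at *scale* $m$. We use two further operations on signals. A uniform move makes $j$ copies of a signal at scale $m/j$. A combination $b+\sum_i a_iu_i$, with $a_i,b\ge0$, is formed at any scale $m'\le\min_i m_i/a_i$. To form it, keep each person of the $i$th room with probability $a_im'/m_i$ and add a load of mean $bm'$.

If the intended output is at most $h$ and its scale $m'$ is at least $1$, Bernstein's inequality bounds the error of either operation by $h/\sqrt{m'}$ outside a negligible event.

The irrational constants below are simple roots, or derivative values, of fixed functions built from $\varphi$. They can be computed to any inverse polynomial accuracy in polynomial time. We absorb their rounding into the errors.

### B. Noise Amplification

Suppose that a cell passes a fraction $\alpha$ of its mean input and a fraction $\beta$ of a small perturbation. It then multiplies the ratio of that perturbation to the Poisson noise level by $\beta/\sqrt\alpha$. Linear routing has $\beta=\alpha$ and cannot increase this ratio. Any nonlinearity can.

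*Lemma 2:* There are a rational $F_0\in\mathcal F$, a rational $\alpha\in(0,1)$ and $u_*>0$ such that $F=F_0/2$ satisfies

$$F(u_*)=\alpha u_*,\qquad \beta:=F'(u_*)>4\sqrt\alpha. \tag{6}$$

*Proof:* Say that $F\in\mathcal F$ attains the pair $(F(1),F'(1))$. By (4), $\varphi(s)/s$ is not constant, so some dilation of $\varphi$ attains a pair with unequal entries. Mix it with $u/2$ and, if necessary, take the complement. This attains a pair $(p,q)$ with $0<p<q<1$.

If $F_1,F_2$ attain $(p_1,q_1),(p_2,q_2)$ with $p_1>0$, then $p_1F_2(F_1(u)/p_1)$ attains $(p_1p_2,q_1q_2)$. Using products and complements as in [15], we attain

$$\big(1-(1-p^a)^b,\ 1-(1-q^a)^b\big),\qquad b=\lceil q^{-a}\rceil,$$

for every integer $a\ge1$. The first entry is positive and at most $2(p/q)^a$. The second is at least $1-e^{-1}$. For large $a$, half of this function therefore satisfies $F'(1)>4\sqrt{F(1)}$.

This inequality persists when the parameters are replaced by nearby rationals. Finally, $F(u)/u$ has positive derivative at $1$, so it takes rational values at points $u_*$ arbitrarily close to $1$. ■

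*Lemma 3:* There are constants $A,c>0$, depending only on $r$, with the following property. For every constant $A'$, a program of size $\mathrm{poly}(h)$ produces a signal $u$ at a scale at least $h^{A'}$ such that $|u-u_*|\le1/h$ outside a negligible event, and

$$\mathbb P(|u-u_*|<h^{-A})=O(1/h),\qquad c\le\mathbb P(u>u_*)\le1-c. \tag{7}$$

*Proof:* Put $g=\beta/\sqrt\alpha>4$, and let $k$ be a large constant multiple of $\log h$. Choose scales $m_j=\alpha^jm_0$ with

$$h^6g^{2k}\le m_k\le4h^6g^{2k}. \tag{8}$$

Load $x_0\sim\mathrm{Pois}(m_0u_*)$. Obtain $x_{j+1}$ from $x_j$ by the cell for $F$ at scale $m_j$. Write $u_j=x_j/m_j$ and $z_j=\sqrt{m_j}(u_j-u_*)$. The output is $u=u_k$.

While $|u_j-u_*|\le1/h$, Taylor's theorem and Lemma 1 give

$$z_{j+1}=g_jz_j+\xi_j,\qquad g_j=g\,(1+O(1/h)),\qquad \mathbb E[\xi_j^2\mid x_j]\le C_0, \tag{9}$$

where we take $C_0\ge1$. Outside a negligible event, $|z_0|$ and these $|\xi_j|$ are at most $h$.

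Since $k=O(\log h)$, products of the $g_j$ are within a factor $2$ of the corresponding powers of $g$. Induction gives

$$|z_j|\le Chg^j,\qquad |u_j-u_*|\le Ch^{-2}\le1/h\qquad(j\le k). \tag{10}$$

The same recursion shows that, for any $k_0\le k$,

$$|z_{k_0}|\ge h^2\quad\Longrightarrow\quad |u_k-u_*|\ge\frac{g^{k-k_0}(h^2/2-Ch)}{\sqrt{m_k}}\ge g^{-k_0}h^{-3}, \tag{11}$$

and that $u_k-u_*$ then has the sign of $z_{k_0}$.

It remains to show that $z_j$ leaves the neighborhood of zero quickly. Kill the chain if $|u_j-u_*|>1/h$, which is a negligible event. Put $K=2\sqrt{C_0}$ and $V_j=\min(1,K/|z_j|)$, with $V_j=0$ after killing.

Suppose that $|z_j|\ge K$. Except with conditional probability $C_0/z_j^2=V_j^2/4$, we have $|\xi_j|\le|z_j|$. In that case $z_{j+1}$ has the same sign as $z_j$ and at least twice its size. The conditional mean of $V_{j+1}$ is thus at most $3V_j/4$.

Suppose that $|z_j|<K$. The cell ends by keeping each person with probability $1/2$. The count before this step is at least $m_{j+1}u_*$ with probability at least $1/2$. Given such a count, the central limit theorem shows that the binomial output avoids any prescribed interval of length $4K\sqrt{m_{j+1}}$ with probability bounded below. So $V_{j+1}\le1/2$ with probability bounded below.

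The two cases give $\mathbb EV_j\le\varrho^j$ for a constant $\varrho<1$. Choose $k_0=O(\log h)$ with $\varrho^{k_0}\le h^{-3}$. This choice does not depend on $k$, and we take $k\ge k_0$. Markov's inequality gives $\mathbb P(|z_{k_0}|<h^2)=O(1/h)$. Then (11) proves the first part of (7), with $A$ independent of $k$.

Each of the events $z_0\ge K$ and $z_0\le-K$ has probability bounded below. Given either, the probability that doubling fails before killing is at most $\sum_jC_0/(4^jK^2)=1/3$. This proves the second part of (7).

Finally, increasing the constant in $k$ makes $m_k\ge h^{A'}$. ■

### C. Signal Restoration

*Lemma 4:* There are constants $0<L<H$ with the following property. Fix $a\ge2$ and a level $\theta\in[0,h]$. A program of polynomial size converts a signal $u\in[0,h]$, given at a sufficiently large polynomial scale, into a signal $u'$ such that, outside a negligible event:

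- $u'\in[L-h^{-2},H+h^{-2}]$;
- $|u'-H|\le h^{-2}$ if $u\ge\theta+h^{-a}$;
- $|u'-L|\le h^{-2}$ if $u\le\theta-h^{-a}$.

The program has $O(\log h)$ stages. The required input scale and the factor by which the scale decreases are both $h^{O(a)}$.

*Proof:* The functions $\varphi(su)$, $s=1,2,3,4$, are linearly independent. Indeed, by (4) infinitely many Taylor coefficients of $\varphi$ at zero are nonzero. A linear relation would give $\sum_s b_ss^j=0$ for infinitely many $j$, and hence $b_s=0$ for all $s$.

There are therefore four positive points at which a combination $\psi(u)=\sum_sb_s\varphi(su)$ can take any prescribed values. Choose rational $b_s$ that give the signs $+,-,+,-$ from left to right. Add a small positive rational constant to $\psi$ so that the signs persist and all zeros between the outer points are simple. This is possible because $\psi$ has finitely many critical values there. We obtain consecutive zeros $L<M<H$ with

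$$\psi'(L)<0,\qquad \psi'(M)>0,\qquad \psi'(H)<0.$$

For a small rational $\epsilon>0$, the map $\Psi(u)=u+\epsilon\psi(u)$ is increasing near $[L,H]$. It has attracting fixed points $L,H$ and a repelling fixed point $M$. Writing $-\varphi(su)=(su-\varphi(su))-su$ in the negative terms shows that $\Psi$ is a nonnegative combination of a constant and rational members of $\mathcal F$. Copies, cells and a combination therefore evaluate $\Psi$, with a constant loss of scale and error $O(h/\sqrt m)$.

Form $M+c(u-\theta)/h$, with $c$ so small that this lies in $[L,H]$. Its constant term is nonnegative. Then iterate $\Psi$, keeping the scales large enough that each error is at most $h^{-2a-4}$.

The interval $[L-h^{-2},H+h^{-2}]$ is invariant under these perturbed iterations. If $|u-\theta|\ge h^{-a}$, the distance from $M$ grows geometrically until it reaches a constant. A bounded number of further steps reaches a neighborhood of the appropriate attracting point, where the distance to that point contracts geometrically. Thus $O(a\log h)$ iterations suffice. ■

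### D. Embedding the Hidden Bit

Write $\Delta=H-L$. Given parameters $p,Q,\mu,a_1,\dots,a_d$, define the *ideal law* of $(Z_0,\dots,Z_d)$ as follows. Draw $B\sim\mathrm{Bern}(p)$, the fair bits $S$, and $R_1,\dots,R_d\sim\mathrm{Bin}(Q,p)$, all independently. Put $y=f(B,S)$. Given these variables, draw independently

$$Z_0\sim\mathrm{Pois}\big(n(L+\Delta B)\big),\qquad Z_i\sim\mathrm{Pois}\big(\mu\,[a_i+\Delta(y_i+2R_i)]\big). \tag{12}$$

*Lemma 5:* A program of polynomial size ends with $Z_0$ people in a room $*$, with $Z_1,\dots,Z_d$ people in $d$ anterooms, and with all other rooms empty. The event $Z_0>2Hn$ is negligible. The joint law of the counts is within $O(1/n)$ in total variation of an ideal law with

$$c\le p\le1-c,\qquad Q\le\mathrm{poly}(n),\qquad \mu=n^2Q,\qquad 0\le a_i\le CQ.$$

*Proof:* Run independent copies of the program in Lemma 3, and call their indicators $1\{u>u_*\}$ *raw bits*. They are i.i.d. with a parameter $p\in[c,1-c]$. Use one raw bit as $B$. Let each bit of $S$ be the parity of $\lceil C\log n\rceil$ fresh raw bits. For large $C$, the law of $S$ is within $1/n$ of uniform.

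Each $f_i$ now depends on $O(\log n)$ raw bits. It is therefore the sum modulo $2$ of $J_i\le J=\mathrm{poly}(n)$ monomials in them. Put $Q=n^4J^2$ and $\mu=n^2Q$, and choose $h\ge n^2\mu Q$. Let $R_i$ be the sum of $Q$ further raw bits. Define the integer

$$W_i=(\text{sum of the monomials of } f_i)+2R_i.$$

There are $O(nQ)$ raw bits. By (7), all of their signals are at distance at least $h^{-A}$ from $u_*$, except with probability $O(1/n)$. Apply Lemma 4 to each signal with level $u_*$, and copy the results as needed.

To evaluate a monomial of degree $j\ge1$, add its $j$ signals and apply Lemma 4 with level $jH-\Delta/2$. A constant monomial is supplied by a load. A last combination gives signals

$$a_i+\Delta W_i+O(Qh^{-2}),\qquad a_i=L(J_i+2Q). \tag{13}$$

The scale losses and scale requirements of these operations are fixed powers of $h$ that do not depend on $A'$. Choose $A'$ so that every requirement is met and all scales so far are at least $h^6$.

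Now thin the signals (13) to scale $\mu$ in the anterooms. Thin a restored copy of $B$ to scale $n$ in room $*$, and send everyone else outside. The first assertion of Lemma 4 makes $Z_0>2Hn$ negligible.

Given the preceding counts, the final counts are independent binomials. The law $\mathrm{Bin}(x,q)$ is within $xq^2$ of $\mathrm{Pois}(xq)$ in total variation, and two Poisson laws differ by at most the difference of their means. Each count can therefore be replaced by a Poisson variable with its intended mean at cost

$$O(Q\mu^2h^{-6}+\mu Qh^{-2})=O(n^{-2}).$$

This gives (12) with $W_i$ in place of $y_i+2R_i$, at total cost $O(1/n)$.

Finally, $W_i=y_i+2(R_i+G_i)$, where $0\le G_i\le J$ is determined by the bits not used in $R_1,\dots,R_d$. By unimodality, shifting $\mathrm{Bin}(Q,p)$ by $G_i$ changes it in total variation by at most $G_i$ times its largest atom. This is $O(J/\sqrt Q)=O(n^{-2})$. Remove these shifts, and then replace $S$ by uniform bits. ■

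### E. Distance from the Bayesian Limit

*Theorem 6:* Suppose that Assumption A holds, and let $r$ be admissible and nonlinear. There is a polynomial sequence of timetabled networks with rate law $r$, each with at most $n$ sensors (3) and a distinguished room $*$, such that

$$cn^2\le\operatorname{Var}X_*(T)\le Cn^2, \tag{14}$$

$$\mathbb E\|X(T)-\mathbb E[X(T)\mid Y]\|^2\le Cn, \tag{15}$$

while every efficient filter satisfies, for all sufficiently large $n$,

$$\mathbb E\big(X_*(T)-\hat X_*\big)^2\ge\operatorname{Var}X_*(T)-Cn. \tag{16}$$

*Proof:* Run the program of Lemma 5. Then move the occupants of each anteroom to its own new room, and place the sensors in these $d$ new rooms.

For a quantity bounded by $O(n^2)$, passing to the ideal law changes its expectation by $O(n)$. We may truncate $Z_0$ at $2Hn$ at cost $o(1)$. Under the ideal law,

$$\operatorname{Var}Z_0=n^2\Delta^2p(1-p)+O(n).$$

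This gives (14).

For (15), it suffices to exhibit one estimator. Under the ideal law, the last reading of sensor $i$ differs from the Poisson mean in (12) by an error with second moment $O(\mu Q)$. The possible means are $\mu\Delta$ apart. By Chebyshev's inequality, rounding recovers $y_i+2R_i$, and hence $y_i$, except with probability $O(Q/\mu)=O(n^{-2})$.

By (H1), we obtain a bit $\hat B$ equal to $B$ except with probability $O(1/n)$. Estimate $X_*(T)$ by $n(L+\Delta\hat B)$, each sensor room by its last reading, and all other rooms by zero. The total MSE is $O(n)$.

For (16), clip the filter's estimate to $[0,2Hn]$, which increases its MSE by at most $o(1)$. Given $Z_1,\dots,Z_d$, the whole record is independent of $Z_0$. It can be sampled efficiently, to total variation error $1/n$, by simulating the last moves and the readings.

Under the ideal law, $Z_1,\dots,Z_d$ can in turn be sampled efficiently from $y$ to the same accuracy, with the parameters supplied as advice. At a cost $O(n)$ in MSE, we may therefore treat $\hat X_*$ as an efficient randomized function of $y$. By (H2),

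$$\operatorname{Cov}(Z_0,\hat X_*)=n\Delta p(1-p)\big(\mathbb E[\hat X_*\mid B=1]-\mathbb E[\hat X_*\mid B=0]\big)$$

is negligible. Since $\mathbb E(Z_0-\hat X_*)^2\ge\operatorname{Var}Z_0-2\operatorname{Cov}(Z_0,\hat X_*)$, (16) follows. ■

*Corollary 7:* Under the hypotheses of Theorem 6, there is a constant $a$ such that (14)–(16) also hold for the tau-leaping chains of these networks, with sensors read after every leap, whenever $n^a\le1/\tau\le\mathrm{poly}(n)$.

*Proof:* Let $\Gamma=\mathrm{poly}(n)$ bound the total propensity when at most $P+1$ people are present. From a state with at most $P$ people, a leap and an exact transition differ by $O(\Gamma^2\tau^2)$ in total variation. The two chains and their records can therefore be coupled to agree, except with probability $O(T\Gamma^2\tau)$ plus a negligible term.

Both populations have polynomial fourth moments, uniformly in $\tau$. For large $a$, Cauchy–Schwarz shows that the variance, and the errors of the explicit and clipped estimators above, change by $O(1)$. ■

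In particular, on these networks no polynomial number of particles brings the filters of [1] within a constant factor of the Bayesian limit.

Some cryptographic assumption is unavoidable. If one-way functions do not exist, then [19] gives an efficient way to sample the random bits of a simulator conditionally on its output $Y$, to any inverse polynomial accuracy, for infinitely many $n$. An exact posterior sample has twice the optimal MSE. Thus (14)–(16) could not all hold.

## IV. TIME-INVARIANT BUILDING POPULATION DYNAMICS

We now remove the timetable. As in the airport model of [1], each channel leaving a room may use either the linear law $r(x)=x$ or the congestion law (2). All coefficients are constant, and there is no directed cycle of rooms.

### A. Streams

A *stream* is a collection of channels. If their total propensity is $\lambda(t)$, the stream carries the signal $\lambda(t)/m$ at scale $m$. Dividing coefficients among destinations, merging streams and adding sources now perform copies and nonnegative combinations exactly. Unused streams lead outside.

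The basic cell at scale $m>2\eta$ is a single room with two exits, of propensities

$$\Big(1-\frac{2\eta}{m}\Big)x\qquad\text{and}\qquad\frac{2\eta}{m}\Big(x+\frac{x^2}{2\eta}\Big). \tag{17}$$

Their sum is $\delta(x)=x+x^2/m$. For $x=O(m)$ they differ by $O(1)$ from the *nominal* propensities $x$ and $x^2/m$. An input signal $u$ is balanced at the occupancy $m\varphi(u)$, where now

$$\varphi(u)=\tfrac12\big(\sqrt{1+4u}-1\big).$$

This function satisfies (4), so Lemma 2 and the construction of $\Psi$ apply to it. Build cells for its class $\mathcal F$ by the closure rules in Lemma 1. Since $\varphi(u)$ and $u-\varphi(u)$ are increasing, every nominal equilibrium signal in a cell is a nondecreasing function of the input.

In the next two lemmas, time intervals have polynomial length. The initial state is arbitrary, subject to a polynomial bound on the population.

*Lemma 8:* Fix a rational $F\in\mathcal F$ and $U>0$. Let $0\le u_-\le u_+\le U$ and $h^6\le m\le\mathrm{poly}(n)$. Outside a negligible event, if the input of the cell lies in $[u_-,u_+]$ throughout $[t,t']$, then throughout $[t+Ch,t']$ its output lies in

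$$\big[F(u_-)-Ch/\sqrt m,\ F(u_+)+Ch/\sqrt m\big].$$

During that time each occupancy is within $Ch\sqrt m$ of the interval between its nominal equilibrium values for $u_-$ and $u_+$. The same holds, with $F(u)=u$, for a room with exit propensity $\delta(x)=x$.

*Proof:* Consider a single room. Until its input leaves $[u_-,u_+]$, couple its occupancy between two birth–death chains with birth rates $mu_\pm$ and death rate $\delta$. Since $\delta(x+1)-\delta(x)\ge1$, each chain coalesces with a stationary copy within time $h$, except with probability $\mathrm{poly}(n)e^{-h}$.

For birth rate $mu$, the stationary law satisfies $\pi(x+1)/\pi(x)=mu/\delta(x+1)$. At distance at least $\sqrt m$ from $m\varphi(u)$, each step outward multiplies $\pi$ by at most $1-c/\sqrt m$. The mass at distance $h\sqrt m-1$ or more is therefore at most $C\sqrt m\,e^{-ch}$.

The expected number of crossings of the distance $h\sqrt m$ in polynomial time is at most a polynomial multiple of this mass. The bound thus holds throughout the interval. This proves the claim for one room and both of its exits. Induction on the construction of $F$, using monotonicity and the Lipschitz property, completes the proof. ■

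### B. Noise Amplification in Steady Flow

The noise in a stream changes as fast as the cells respond. To hold its sign fixed long enough for a computation, we insert one slowly draining room. Put

$$\omega=h^{-10},\qquad t_0=h^{12},\qquad t_1=2h^{12},\qquad t_2=t_1+h^2.$$

*Lemma 9:* There is a constant $A$ with the following property. For every constant $A'$, a polynomial network produces a signal $u(t)$ at a scale at least $h^{A'}$, together with a sign $\sigma\in\{-1,1\}$ determined at time $t_1$, such that $\mathbb P(\sigma=1)=1/2+O(1/h)$. Throughout $[t_1+h^2/3,\,t_2]$:

- $|u(t)-u_*|\le1/h$, outside a negligible event;
- $\sigma\,(u(t)-u_*)\ge h^{-A}$, except with probability $O(1/h)$.

*Proof:* Feed a source of rate $m_0u_*$ through $k$ amplifier cells with the scales (8). Let $k_0$ be the least integer with $g^{k_0}\ge h^8$. After the first $k_0$ cells, insert a *buffer* room with exit propensity $\omega x$. Lemma 8 applies to the buffer after a change of time, with delay $O(h/\omega)$ and no larger error.

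The endpoints of the intervals in Lemma 8 obey the recursion (9) with errors $O(h)$. Hence (10) holds throughout $[t_0,t_2]$, outside a negligible event. This gives the first bound on $u(t)$.

Consider only the buffer and the rooms before it. A tilde denotes deviation from the nominal equilibrium. Set

$$s=\beta^{k_0}\sqrt{m_0}=g^{k_0}\sqrt{m_{k_0}}.$$

By (10) and Lemma 8, a room $v$ in cell $j\in\{0,\dots,k_0-1\}$ satisfies

$$|\tilde X_v|\le Chg^j\sqrt{m_j}=Ch\beta^j\sqrt{m_0}. \tag{18}$$

Let a walker move through these rooms at rates equal to the derivatives of the nominal propensities at equilibrium. Let $q_v$ be its probability of reaching the buffer from $v$. Put $q=1$ at the buffer, and $q=0$ outside and beyond the buffer.

A walker leaves a basic cell with equilibrium input $u$ by the first exit with probability $1/(1+2\varphi(u))=\varphi'(u)$. By induction and the chain rule, it passes through each amplifier cell with probability $\beta$. So $q_v\le\beta^{k_0-j-1}$ in cell $j$, and (18) gives

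$$E(t):=\sum_{v\ne\mathrm{buf}}q_v\tilde X_v(t)=O(k_0hs). \tag{19}$$

Put $\Xi=\tilde X_{\mathrm{buf}}+E$. A channel $i$ from $v$ to $v'$ changes $\Xi$ by $w_i=q_{v'}-q_v$, and $|w_i|\le1$. Let $\mathcal M_i$ be its compensated count and $\bar\rho_i$ its nominal equilibrium propensity.

Expand the drift of $\Xi$ about equilibrium. The constant terms cancel by flow balance. The linear terms from rooms before the buffer cancel because $q$ is harmonic for the walker. Thus

$$d\Xi=\big(-\omega\Xi+\omega E+\mathcal R\big)\,dt+\sum_iw_i\,d\mathcal M_i. \tag{20}$$

Each room of cell $j$ contributes $O(1+\tilde X_v^2/m_j)$ to $\mathcal R$. By (18), $|\mathcal R|\le h^{C_1}$, with $C_1$ independent of $k$. Solving (20) gives

$$\tilde X_{\mathrm{buf}}(t_1)=\sum_iw_i\int_{t_0}^{t_1}e^{-\omega(t_1-t)}\,d\mathcal M_i(t)+O\big(k_0hs+h^{C_1+10}\big). \tag{21}$$

Construct the channels by thinning independent Poisson random measures. Let $I$ be the sum in (21) with each count replaced by the Poisson process of constant rate $\bar\rho_i$ obtained from the same measure.

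Until the first failure of the bounds above, each propensity is within $Ch\sqrt{m_0}$ of $\bar\rho_i$. By the martingale isometry, the replacement error, stopped at that failure, has $L^2$ norm at most $h^{C_2}m_0^{1/4}$. Again $C_2$ is independent of $k$.

Increasing the constant in $k$ makes $m_0$ exceed any given power of $h$, while $k_0$ is unchanged. We may therefore arrange that

$$\tilde X_{\mathrm{buf}}(t_1)=I+O(k_0hs)$$

except with probability $O(1/h)$.

The source has total rate $m_0u_*$, and its rate-weighted mean value of $w_i$ is $\beta^{k_0}$. Cauchy–Schwarz gives $\sum_iw_i^2\bar\rho_i\ge u_*s^2$. Hence $\operatorname{Var}I\ge ch^{10}s^2$.

The variable $I$ is a centered Poisson integral with jumps at most $1$. By the Berry–Esseen theorem, its standardized law is within $O((\operatorname{Var}I)^{-1/2})$ of normal in Kolmogorov distance. Each of the events $I>2h^4s$ and $I<-2h^4s$ thus has probability $1/2+O(1/h)$. Let $\sigma$ be the sign of $\tilde X_{\mathrm{buf}}(t_1)$, with ties broken arbitrarily.

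By (10), the drift of the buffer is $O(hs)$. Its martingale part changes by at most $h^2\sqrt{m_{k_0}}$ during $[t_1,t_2]$, outside a negligible event. Its total change is therefore $O(h^3s)$. So, except with probability $O(1/h)$, we have $\sigma\tilde X_{\mathrm{buf}}\ge h^4s$ throughout $[t_1,t_2]$.

The normalized deviation of the buffer's output stream then satisfies

$$\sigma z_{k_0}=\frac{\sigma\omega\tilde X_{\mathrm{buf}}}{\sqrt{m_{k_0}}}\ge h^{-6}g^{k_0}\ge h^2.$$

Apply Lemma 8 and (11) to the remaining cells. Their total delay is $O(h\log h)<h^2/3$, and the resulting exponent $A$ does not depend on $k$. ■

### C. Distance from the Bayesian Limit in Steady State

*Theorem 10:* Suppose that Assumption A holds, and fix a rational $\eta>0$. There is a polynomial sequence of acyclic networks with constant coefficients, using only sources, linear channels and channels with the law (2), with the following property. Each has a distinguished room $*$ and at most $n$ sensors (3), read at integer times. Start the network empty or in its stationary law, and let $T$ be an integer with $1\le T\le\mathrm{poly}(n)$. Then (14) holds,

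$$\mathbb E\big(X_*(T)-\mathbb E[X_*(T)\mid Y]\big)^2\le Cn, \tag{22}$$

and every efficient filter satisfies (16) for all sufficiently large $n$.

*Proof:* Build the computation in Lemma 5 from streams, taking the raw bits from Lemma 9. Given the initial state, the raw bits are independent, and their joint law is within $O(1/n)$ of fair bits.

By Lemma 8, the endpoints of each signal interval follow perturbed iterations of the same maps as before. Thus Lemma 4 and (13) apply, with total delay $O(h\log h)$. Except with probability $O(1/n)$, the signals (13) and the restored signal for $B$ are valid throughout $[t_2-h,t_2]$.

Thin these streams to scales $\mu$ and $n$. Feed them into the sensor rooms and room $*$, each of which has a sink of propensity $x$. During $[t_2-h,t_2]$, each input rate is within $O(\mu Qh^{-2})$ of a constant determined at time $t_1$.

We can therefore couple the inputs with conditionally independent Poisson processes having these constant rates. The additional failure probability is $O(n\mu Q/h)=O(1/n)$. Everyone present in these rooms at time $t_2-h$ leaves by $t_2$, outside a negligible event. The counts due to the constant inputs are Poisson, with the intended means multiplied by $1-e^{-h}$.

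The last paragraph of the proof of Lemma 5 now applies. The counts at $t_2$ are within $O(1/n)$ of the ideal law with $p=1/2$, uniformly over initial states with polynomially bounded population. The first assertion of Lemma 4 again makes $Z_0>2Hn$ negligible.

Choose each departing person uniformly from the room. Every person then leaves their room at rate at least $\omega$ and visits at most $D$ rooms. Starting empty, the population is dominated by that of an infinite-server queue with mean service time $D/\omega$, and so by a Poisson variable of polynomial mean. A stationary law therefore exists and obeys the same bound. It is unique because the empty state is reachable from every state.

Multiply all coefficients by $t_2$, so that $[0,t_2]$ becomes one reading interval, and condition on the history up to time $T-1$. Up to total variation $O(1/n)$, the counts at time $T$ have the ideal law and are independent of all earlier readings.

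The proofs of (14) and (22) are now those in Theorem 6. For (16), the earlier readings have polynomial length outside a negligible event. Fix their most favorable value of that length as advice, and apply (H2) as before. ■

## V. CONCLUSION

Assuming a one-way function computable in logarithmic depth, every admissible nonlinear rate law gives timetabled population networks on which no efficient filter approaches the Bayesian limit on typical data. The gap persists for tau-leaping with small steps. With linear and congested channels, it also occurs for one room of an acyclic, time-invariant network in steady state. Under this assumption, no variance reduction technique can attain the limit at polynomial cost throughout these model classes.

The networks are specially constructed, and the exponents in their sizes are large. The results do not imply that a small or typical building is hard to filter, and they make no claim about purely linear rates. Theorem 10 uses readings that are far apart relative to the relaxation time. Whether the steady-state gap survives continuous monitoring remains open.
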